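\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Filter}{Filter}
\allowdisplaybreaks

\title{Experts Hidden among Spammers: A Sharp Low-Degree Threshold for Heterogeneous Thurstone Models}
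\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a crowd can be diluted with uninformative users before rank aggregation in the heterogeneous Thurstone model becomes hard. Each of $m$ users compares $k\ll\sqrt n$ random pairs of $n$ items. A fraction $\eps\ll1/k$ of the users are informed, with varied and possibly adversarial accuracies, and the rest answer at random. When $k\ge\log^2(1/\eps)$, we show that the random users do not change the optimal order of the error, so that $m\gg n/(\eps k)$ users suffice. For polynomial estimators, however, there is a sharp threshold at the much larger value $m=\lambda^*n/(\eps k)^2$, with an explicit constant $\lambda^*$. Below it, no polynomial of degree up to $cn/k^2$ has nonvanishing correlation with the ranking. Above it, a polynomial-time algorithm recovers the ranking without a warm start. The degree bound agrees, up to logarithmic factors, with the exponent of a subexponential algorithm. When the informed users share one accuracy level, an adversarial minority raises the threshold by an explicit factor between $1$ and $\ee$.
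\end{abstract}

\section{Introduction}

Pairwise comparisons collected from a crowd come from people of very unequal reliability. The heterogeneous Thurstone model (HTM) of \citet{jin} describes this by giving item $i$ a score $s_i$ and user $u$ an accuracy $\gamma_u$. The user prefers $i$ to $j$ with probability $F(\gamma_u(s_i-s_j))$. A positive accuracy describes a benign user, a negative one an adversary, and accuracy zero a \emph{spammer}, whose answers are coin flips.

\citet{jin} fit scores and accuracies together by gradient descent. Their guarantees for Gumbel and normal noise assume that every $|\gamma_u|$ is bounded away from zero and that the iteration starts near the truth. Their simulations suggest that neither assumption matters much: from a constant starting point, a few accurate users give a good ranking even when the other users are poor. They leave provable initialization and lower bounds as open problems.

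In this paper, we ask whether the two assumptions can be removed together. We keep a group of informed users and surround it with spammers. Anyone who knows the ranking can recognize the informed users, and anyone who knows the informed users can compute the ranking. The difficulty is to get started. When each user makes $k\ll\sqrt n$ comparisons, a typical user never sees an item twice, and that user's answers alone say nothing about his or her accuracy.

We locate the point at which this difficulty sets in, including the constant. Our lower bound is an unconditional theorem about estimators that are polynomials in the answers. Such theorems are a standard form of evidence for average-case hardness \citep{schramm,sohn}, although they do not rule out all efficient algorithms \citep{buhai}.

\medskip
\noindent\textbf{Our Contributions:} Let $\eps$ be the fraction of informed users and put $\lambda=m\eps^2k^2/n$.
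\begin{itemize}
\item We identify a constant $\lambda^*$, determined by the noise law and the distribution of accuracies. If $\lambda$ stays below $\lambda^*$, every polynomial of degree at most $cn/k^2$ has squared correlation $O(1/k)$ with the order of two given items. Counting wins already achieves this order when $\lambda$ is constant.
\item If $\lambda$ stays above $\lambda^*$, we give a provable initialization and a polynomial-time algorithm. Its error has the same order as that of an oracle who knows all the accuracies.
\item We attain the oracle error whenever $m\eps k\gg n$, in time exponential in $(n/k^2)\log^2(1/\eps)$. The obstacle below $\lambda^*$ is therefore not a lack of information.
\item We quantify the effect of adversaries. With a single accuracy level, making one third of the informed users adversarial multiplies the threshold by about $2.12$, and no adversarial minority multiplies it by more than $\ee$.
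\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} defines the model and $\lambda^*$, and Section~\ref{sec:alg} describes the algorithms. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Additional Related Work}\label{sec:related}

For identical users and randomly chosen pairs, efficient methods attain the optimal error up to at most logarithmic factors \citep{hajek14,negahban}. User-specific reliability appears in the CrowdBT model of \citet{chen}. For the HTM, \citet{xie} study the asymptotic efficiency of the score estimator. \citet{shejole} give an EM method with convergence guarantees for learning rewards and worker reliabilities, and report that it tolerates many spammers in experiments. We know of no earlier computational lower bound for the HTM.

The closest work on crowds concerns binary labels. \citet{karger} studied populations of spammers and experts, and \citet{ok} proved that belief propagation is optimal in a range of parameters. \citet{schmidt} found that, in a dense Dawid--Skene model with mostly spammers and some adversaries, approximate message passing (AMP) can fall short of the Bayes estimator. The idea that spammers create a hard phase is theirs. Their analysis concerns one algorithm, with each worker answering a constant fraction of all questions. Ours covers all polynomials up to degree $cn/k^2$, with sparse data and a gap that grows without bound.

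The low-degree framework for estimation is due to \citet{schramm}. \citet{sohn} made it sharp for the planted submatrix and planted dense subgraph problems, with the conjecturally optimal degree. Their threshold contains the constant $1/\ee$ found for message passing by \citet{deshpande} and \citet{hajek18}, and the same constant appears here when all informed users are benign and equally accurate. For the spiked Wigner model with a fixed prior, AMP is optimal among polynomials of constant degree \citep{montanari}, of degree $o(n^{1/60})$ \citep{li}, and, under a stability condition, of degree $o(n)$ \citep{fu}. These theorems do not cover the HTM, where each sparse observation depends nonlinearly on two continuous scores and one accuracy, and the accuracy distribution changes with $n$.

From \citet{sohn} we take the strategy of combining Bessel's inequality with a dual certificate, and the use of tree polynomials above the threshold. Our main technical step is the construction of the certificate. We integrate by parts in the scores, at most twice per item. The first integration produces the exact constant, and stopping after the second keeps the expansion summable for degrees far larger than $k$. Our subexponential algorithm adapts the enumeration of small subsets used for sparse PCA by \citet{ding}.

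\section{Modeling a Crowd with Hidden Experts}\label{sec:model}

\subsection{The Population}

Let $F$ be the distribution function of the difference of two independent copies of the Thurstone noise. We assume that $F'$ is continuous and positive, as it is for Gumbel and normal noise. Put
\[
\psi_g(x,y)=2F(g(x-y))-1,\qquad\text{so that}\qquad \psi_g(y,x)=\psi_{-g}(x,y)=-\psi_g(x,y).
\]
The scores $s_1,\dots,s_n$ are independent and uniform on $[0,1]$. Fix accuracy \emph{levels} $g_1,\dots,g_q>0$, positive weights $\pi_a$ with sum one, and biases $\beta_a\in(0,1]$. The accuracies are independent of one another and of the scores, with
\[
\Pr(\gamma_u=0)=1-\eps,\qquad \Pr(\gamma_u=\pm g_a)=\eps\pi_a\frac{1\pm\beta_a}{2}.
\]
Users with $\gamma_u\ne0$ are \emph{informed}. At every level, benign users outnumber adversaries in expectation.

A \emph{comparison} is an index $e=(u,l)\in[m]\times[k]$, owned by user $u$. It has two \emph{slots}, which hold an independent, uniformly random ordered pair $(i_e,j_e)$ of distinct items. The collection of these pairs is the \emph{design}. Given scores, accuracies and design, the answers $Y_e\in\{-1,1\}$ are independent with means $\psi_{\gamma_u}(s_{i_e},s_{j_e})$.

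An estimator sees the design and the answers. It knows $F$, $\eps$ and $(g_a,\pi_a,\beta_a)_a$, but no individual accuracy. It has \emph{degree $D$} if it is a polynomial of degree at most $D$ in the answers. Its coefficients may be arbitrary functions of the design. We write $\tau$ for Kendall's correlation between an estimated ranking and the true one. Constants $c,C>0$ may depend on $F$ and $(g_a,\pi_a,\beta_a)_a$.

\subsection{The Threshold}

Two ratios govern the problem:
\[
\Delta=\sqrt{\frac{n}{m\eps k}},\qquad \lambda=\frac{m\eps^2k^2}{n}.
\]
The first is the statistical error. To describe the critical value of the second, let
\[
b_a(x)=\int_0^1\psi_{g_a}(x,y)\,dy,\qquad K_{aa'}=2\int_0^1b_a(x)b_{a'}(x)\,dx,\qquad K_0=\min_{a,a'}K_{aa'}.
\]
Each $b_a$ is strictly increasing with integral zero, so $K_0>0$. A \emph{type} is a pair of levels $\sigma=(\sigma_1,\sigma_2)$. Put $\pi_\sigma=\pi_{\sigma_1}\pi_{\sigma_2}$, $\beta_\sigma=\beta_{\sigma_1}\beta_{\sigma_2}$ and $K_{\sigma\sigma'}=K_{\sigma_1\sigma_1'}K_{\sigma_2\sigma_2'}$. For $T\in[0,\infty)^{q\times q}$, define
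\[
\phi_\sigma(t)=\sinh t+\beta_\sigma\cosh t,\qquad
\Psi(T)_\sigma=\sum_{\sigma'}K_{\sigma\sigma'}\,\pi_{\sigma'}\,\phi_{\sigma'}(T_{\sigma'}).
\]
The threshold is
\begin{equation}\label{eq:threshold}
\lambda^*=\sup\big\{\lambda'\ge0:\ \lambda'\Psi(T)\le T\text{ entrywise for some }T\in[0,\infty)^{q\times q}\big\}.
\end{equation}
Taking $T$ constant shows that $\lambda^*>0$. The entry $\sigma=(1,1)$ shows that $\lambda^*\le(K_{11}\pi_1)^{-2}$.

\section{Initialization and Rank Aggregation}\label{sec:alg}

Let $d=n-1$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$. We encode comparison $e$ as
\[
\xi_e=\sqrt{d/2}\;Y_e(\mathbf e_{i_e}-\mathbf e_{j_e})\in\one^\perp .
\]
Both algorithms first find a direction that is weakly correlated with the scores, and then use it to screen users.

\paragraph{Tree initialization.} Fix an integer $p$ and a constant $\lambda_1>\lambda^*$, and let $m_0=\lfloor\lambda_1n/(\eps k)^2\rfloor$. A \emph{comparison tree} $\cT$ is a rooted tree on $p$ of the first $m_0$ users, together with $2p-1$ distinct comparisons. These are an \emph{upper} comparison $e_u^\uparrow$ owned by $u$ for every vertex $u$, and a comparison $e_u^\downarrow$ owned by the parent $\bar u$ for every vertex $u$ other than the root $o$. Define
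\[
\xi_\cT=\xi_{e_o^\uparrow}\prod_{u\ne o}\la\xi_{e_u^\downarrow},\xi_{e_u^\uparrow}\ra,\qquad
\omega_\cT=\sum_{(a_u)\in[q]^p}\ \prod_u\pi_{a_u}\prod_{u\text{ even}}\beta_{a_u}\prod_{u\ne o}K_{a_{\bar u}a_u},
\]
where a vertex is \emph{even} if it has an even number of children. The initial vector is $v_{\rm tree}=\sum_\cT\omega_\cT\xi_\cT$.

\paragraph{Filtering.} Let $k'=\lfloor k/2\rfloor$ and $\zeta=\min_a\pi_a\beta_a/20$. For a unit vector $w$ and $t>0$, user $u$ \emph{passes the test} $(w,t)$ if
\[
\sum_{l\le k'}\la w,\xi_{u,l}\ra\ge\tfrac12\sqrt{tk'}\qquad\text{and}\qquad\sum_{l\le k'}\la w,\xi_{u,l}\ra^2\le k'/\zeta .
\]
On a batch of $N$ users that have not been used before, put
\[
\Filter(w,t,N)=\frac1{N\eps k'}\sum_{u\text{ passes}}\ \sum_{k'<l\le2k'}\xi_{u,l}.
\]
Write $\chi(t)=\sqrt{t(\eps+\ee^{-\zeta t/8})}$. If a vector to be normalized is zero, we replace it by a fixed unit vector in $\one^\perp$.

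\begin{algorithm}[ht]
\caption{Tree initialization with repeated filtering}\label{alg:tree}
\begin{algorithmic}[1]
\STATE \textbf{input:} constants $\lambda_1,p,t_0$.
\STATE $w\leftarrow v_{\rm tree}/\|v_{\rm tree}\|$, \ $t\leftarrow t_0$.
\WHILE{$t\le K_0^2k'/800$}
\STATE $v\leftarrow\Filter\big(w,t,\lceil\chi(t)n/(\eps k)^2\rceil\big)$, \ $w\leftarrow v/\|v\|$, \ $t\leftarrow2t$.
\ENDWHILE
\STATE \textbf{output:} the order of the entries of $\Filter(w,t,N)$, computed on all $N$ remaining users.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Enumeration with one filtering step}\label{alg:enum}
\begin{algorithmic}[1]
\STATE \textbf{input:} a constant $C_0$. Set $t=(128/\zeta)\log(1/\eps)$ and $\ell=\lceil C_0nt/k^2\rceil$.
\STATE For each set of $\ell$ users among the first $\lceil4\ell/\eps\rceil$, form a candidate by normalizing the sum of all their vectors $\xi_e$.
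\STATE Choose the candidate $w$ for which the most users pass $(w,t)$ in a new batch of $\lfloor m/3\rfloor$ users.
\STATE \textbf{output:} the order of the entries of $\Filter(w,t/16,\lfloor m/3\rfloor)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We first record the benchmark, which follows from a standard two-point argument.

\begin{proposition}\label{prop:oracle}
If $m\eps k\le n^2$, then every estimator, even one that is given all the accuracies, satisfies $1-\tau\ge c\min\{\Delta,1\}$ with probability at least $c$.
\end{proposition}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
For each $\lambda_0<\lambda^*$ there are $c,C>0$ with the following property. Suppose that $\lambda\le\lambda_0$, $\eps\le c$ and $1\le D\le cn/k^2$. Let $x=x(s_1,s_2)$ be measurable, with $|x|\le1$ and $\E x=0$. Then every estimator $f$ of degree $D$ satisfies
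\[
\big(\E[fx]\big)^2\le\frac Ck\,\E[f^2],\qquad\text{and hence}\qquad \E(f-x)^2\ge\E x^2-\frac Ck .
\]
\end{theorem}

\begin{remark}
The choice $x=\sign(s_1-s_2)$ concerns the ranking. The choice $x=s_1-1/2$ concerns initialization: as $k\to\infty$, no estimator of degree $D$ improves on the constant guess $1/2$ by a constant fraction in mean square. Counting the wins minus the losses of item $1$ has degree one. Its covariance with either target has order $mk\eps/n$, and its second moment has order $mk/n$. Its squared correlation therefore has order $\lambda/k$, so the factor $1/k$ cannot be improved.
\end{remark}

The upper bounds hold in the following regime.

\begin{condition}\label{cond}
As $n\to\infty$, we have $k^2/n\to0$, $\eps k\to0$ and $k\ge\log^2(1/\eps)$. In particular, $\eps\to0$ and $k\to\infty$.
\end{condition}

\begin{theorem}\label{thm:upper}
Assume Condition~\ref{cond} and $\liminf\lambda>\lambda^*$, so that $\Delta^2=\eps k/\lambda\to0$.
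\begin{enumerate}
\item[(i)] For each $\eta>0$ there are constants $\lambda_1,p,t_0,C_\eta$ such that Algorithm~\ref{alg:tree} runs in time polynomial in $m$ and $n$ and, for large $n$, achieves
\begin{equation}\label{eq:rate}
1-\tau\le C_\eta\big(\Delta+n^{-1/2}\big)\qquad\text{with probability at least }1-\eta .
\end{equation}
\item[(ii)] For each $A>0$ there is an estimator $f$ of constant degree such that, for large $n$,
\[
\big(\E[f\cdot(s_1-\tfrac12)]\big)^2>\frac Ak\,\E[f^2].
\]
Thus Theorem~\ref{thm:lower} is false for every $\lambda_0>\lambda^*$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:enum}
Assume Condition~\ref{cond} and $\Delta\to0$. For each $\eta>0$ there are $C_0,C_\eta$ such that, for large $n$, Algorithm~\ref{alg:enum} achieves \eqref{eq:rate} in time
\[
\mathrm{poly}(m,n)\cdot\exp\Big(C_\eta\frac n{k^2}\log^2\frac1\eps\Big).
\]
\end{theorem}

\begin{remark}
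When $m\eps k\le n^2$ we have $\Delta\ge n^{-1/2}$, and \eqref{eq:rate} matches Proposition~\ref{prop:oracle}. For example, take $k=n^{1/4}$ and $\eps=n^{-1/2}$. Then $\tau\to1$ is achievable exactly when $m\gg n^{5/4}$. Polynomials of degree $c\sqrt n$ fail below $m=\lambda^*n^{3/2}$, and Algorithm~\ref{alg:tree} succeeds above it.
\end{remark}

\begin{remark}
Hold the expected number $M=m\eps$ of informed users fixed, and add spammers. Within Condition~\ref{cond}, the optimal error does not change its order. But $\lambda=M^2k^2/(mn)$ decreases, and it crosses the threshold when the crowd reaches size $M^2k^2/(\lambda^*n)$. Only the initialization is lost at that point. By Lemma~\ref{lem:filter} below, a direction with correlation of order $\sqrt{\log(1/\eps)/k}$ would still give the oracle error after one filtering step.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

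For sparse random comparisons, we have shown that spammers leave the optimal statistical rate of the HTM unchanged, and we have found the exact dilution at which polynomial estimators stop outperforming win counts by more than a constant factor. A provable initialization exists all the way up to that point.

Several questions remain. Our matching algorithm needs $k\to\infty$, and we have not determined the exact behavior for fixed $k$. The exponent in the running time of Algorithm~\ref{alg:tree} grows as $\lambda$ approaches $\lambda^*$ or $\eta$ approaches zero, and a nearly linear method would be more useful. It would also be valuable to support the low-degree bound by a reduction from an established hard problem.

\appendix

\section{Implications for Specific Models}

\begin{corollary}
For every noise law and every population in Section~\ref{sec:model}, $\lambda^*\ge9/(4\ee)$. If there is one level, with bias $\beta$, then
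\[
\lambda^*=\frac{\vartheta(\beta)}{K_{11}^2},\qquad \vartheta(\beta)=\max_{t>0}\frac{t}{\sinh t+\beta^2\cosh t}.
\]
The function $\vartheta$ decreases from $\vartheta(0+)=1$ to $\vartheta(1)=1/\ee$.
\end{corollary}

\begin{proof}
The value $b_a(x)$ is the integral over $[x-1,x]$ of an odd function bounded by one. Hence $|b_a(x)|\le|2x-1|$ and $K_{aa'}\le2/3$. For $T\equiv1$ this gives $\Psi(T)\le4\ee/9$. The second formula is \eqref{eq:threshold} with $q=1$. The endpoint values follow from $\sup_t t/\sinh t=1$ and $\max_t t\ee^{-t}=1/\ee$.
\end{proof}

\begin{remark}
In the heterogeneous Bradley--Terry--Luce model with one level $g$,
\[
b_1(x)=\frac2g\log\frac{\cosh(gx/2)}{\cosh(g(1-x)/2)}.
\]
For Thurstone's Case V one uses $F(t)=\Phi(t/\sqrt2)$. In both models $K_{11}\to2/3$ as $g\to\infty$. So the constant $9/(4\ee)$ is best possible, and the barrier persists however accurate the experts are. One third of the users are adversarial in the experiments of \citet{jin}. That proportion corresponds to $\beta=1/3$, for which $\vartheta(1/3)\approx0.781\approx2.12\,\vartheta(1)$.
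\end{remark}

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $k$ exceeds a large constant, since otherwise the Cauchy--Schwarz inequality suffices. In Steps 1--4 the design is fixed and all expectations are conditional on it.

\medskip\noindent\textbf{Step 1: Bessel's inequality.}
For a set $\alpha$ of comparisons, let $Y^\alpha=\prod_{e\in\alpha}Y_e$, let $U(\alpha)$ be its set of owners, and let $\alpha_u$ be the part owned by $u$. Define
\[
G_\alpha(s)=\E\big[fY^\alpha\mid s,\ \gamma_u=0\text{ for all }u\in U(\alpha)\big].
\]
Given $s$, the variables $Y^\alpha\prod_{u\in U(\alpha)}\big(1\{\gamma_u=0\}/\sqrt{1-\eps}\big)$ are orthonormal, because the answers of a spammer are independent fair signs. Therefore
\begin{equation}\label{eq:bessel}
\E f^2\ge\sum_\alpha(1-\eps)^{|U(\alpha)|}\,\E G_\alpha^2 .
\end{equation}

A \emph{block} is a nonempty set of comparisons with a single owner. Let $g$ have the law of $\gamma_u$ given $\gamma_u\ne0$, and write $\psi_{g,e}=\psi_g(s_{i_e},s_{j_e})$. For a block $B$,
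\[
M_B(s):=\E[Y^B\mid s]=\eps\,\E_g\prod_{e\in B}\psi_{g,e}.
\]
Expanding $f=\sum_{|\theta|\le D}\hat f_\theta Y^\theta$ gives
\[
G_\alpha=\sum_{\theta:\ \theta_u=\alpha_u\ \forall u\in U(\alpha)}\hat f_\theta\prod_{u\in U(\theta)\setminus U(\alpha)}M_{\theta_u}.
\]
Thus $G_\alpha=0$ when $|\alpha|>D$. With $\partial_j=\partial/\partial s_j$, the product rule gives
\begin{equation}\label{eq:deriv}
\partial_jG_\alpha=\sum_{B,e}M_{B,e,j}\,G_{\alpha\cup B},\qquad
M_{B,e,j}=\eps\,\E_g\Big[\partial_j\psi_{g,e}\prod_{e'\in B\setminus\{e\}}\psi_{g,e'}\Big].
\end{equation}
Here $B$ runs over blocks with owner outside $U(\alpha)$, and $e$ runs over the comparisons in $B$ that contain item $j$.

\medskip\noindent\textbf{Step 2: Integration by parts.}
For a bounded measurable function $h$ of the scores, integrate in the $j$th coordinate only to define
\[
P_jh=\int_0^1h,\qquad A_jh=\int_{s_j}^1(h-P_jh)=s_j\int_{s_j}^1h-(1-s_j)\int_0^{s_j}h .
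\]
Neither operator increases the supremum norm. The function $A_jh$ vanishes at $s_j\in\{0,1\}$. Integration by parts and \eqref{eq:deriv} therefore yield
\begin{equation}\label{eq:ibp}
\E[hG_\alpha]=\E[(P_jh)G_\alpha]+\sum_{B,e}\E\big[(A_jh)M_{B,e,j}\,G_{\alpha\cup B}\big].
\end{equation}

We apply this identity repeatedly. Start with $h=x$, $\alpha=\emptyset$ and a queue containing items $1$ and $2$, which count as \emph{seen}. While the queue is nonempty, apply \eqref{eq:ibp} at its first item $j$ and follow one of the resulting terms.
\begin{itemize}
\item \emph{Close.} Replace $h$ by $P_jh$, and remove $j$ from the queue.
\item \emph{Branch along $(B,e)$.} Replace $h$ by $(A_jh)M_{B,e,j}$ and $\alpha$ by $\alpha\cup B$. Read the slots of $B$ in a fixed order. Each item not yet seen becomes seen and joins the end of the queue. If this was the second branching at $j$, remove $j$ from the queue.
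\end{itemize}
Every branching uses a new user, so the process ends. A complete sequence of choices is a \emph{history} $H$. Writing $h_H,\alpha_H$ for its final values, we obtain
\begin{equation}\label{eq:expansion}
\E[fx]=\E[xG_\emptyset]=\sum_H\E[h_HG_{\alpha_H}].
\end{equation}
We keep only histories with $1\le|\alpha_H|\le D$. The history without branchings has $h_H=\E x=0$.

In a branching, the owner of $B$ \emph{enters at} $j$, the comparison $e$ is its \emph{entry comparison}, and the slot of $e$ holding $j$ is its \emph{entry slot}. Any other slot is \emph{new} if its item was unseen when the slot was read, and is a \emph{repeat} otherwise. A new slot is the \emph{home} of its item. The \emph{parent} $\bar u$ of a user $u$ entering at $j\notin\{1,2\}$ is the owner of the home of $j$.

We \emph{mark} every repeat, and also the home of its item if there is one. A slot is \emph{plain} if it is new and unmarked and no user enters at its item. Finally, a user $u$ entering at $j\notin\{1,2\}$ is \emph{clean} if
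\begin{itemize}
\item no other user enters at $j$;
\item the home of $j$ is unmarked and lies in a non-entry comparison whose other slot is plain;
\item the other slot of the entry comparison of $u$ is plain.
\end{itemize}

\medskip\noindent\textbf{Step 3: The size of $h_H$.}
Let $H$ have $p$ users, with blocks $B_u$. By linearity, $h_H$ is $\eps^p$ times an average over independent accuracies, one for each user. Fix these accuracies. Consider the multigraph on items whose edges are $\{1,2\}$ and the comparisons in $\alpha_H$. The operators $P_j$ and $A_j$ commute with multiplication by functions that do not involve $s_j$. Hence the function being averaged is a product with one factor for each connected component.

The item in a plain slot occurs in no other slot, and it is averaged out when it is closed. A non-entry comparison with two plain slots thus contributes $\iint\psi_g=0$. We discard all histories that contain such a comparison.

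The component of a clean user $u$ entering at $j$ is a path with two edges and center $j$. Its ends are averaged out, and $j$ undergoes one branching and is then closed. If $\bar u$ and $u$ have levels $a$ and $a'$, the factor is
\[
\pm\int_0^1\Big(\int_y^1b_a\Big)b_{a'}'(y)\,dy=\pm\int_0^1b_ab_{a'}=\pm\tfrac12K_{aa'} .
\]
Let $L$ bound the first partial derivatives of all $\psi_{g_a}$ on $[0,1]^2$. Any other component contributes at most $L^i$ in supremum norm, where $i$ is its number of entry comparisons. Changing the sign of the accuracy of $u$ multiplies the whole product by $(-1)^{|B_u|}$. Averaging over these signs before taking absolute values gives
\begin{equation}\label{eq:size}
\|h_H\|_\infty\le\eps^p\sum_{(a_u)}\ \prod_u\pi_{a_u}\prod_{|B_u|\text{ odd}}\beta_{a_u}\prod_{u\text{ clean}}\tfrac12K_{a_{\bar u}a_u}\prod_{u\text{ not clean}}L .
\end{equation}

\medskip\noindent\textbf{Step 4: Histories with the same final set.}
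Let $r$ be the number of repeats in $H$, and let $n_2$ be the number of items with two branchings. The set $\alpha=\alpha_H$ determines the numbers of entry slots and of new slots, so it determines $r$.

Suppose that we also know which slots are repeats. When item $j$ reaches the front of the queue, its home, if it has one, is already known. The remaining non-repeat slots holding $j$ are exactly the entry slots at $j$. These data determine $n_2$, and they determine the history up to the order of the two branchings at each of $n_2$ items. Hence
\[
\sum_{H:\ \alpha_H=\alpha}2^{-n_2}\le\binom{2D}r .
\]
Combining this with \eqref{eq:bessel}, \eqref{eq:expansion} and the Cauchy--Schwarz inequality gives
\[
(\E[fx])^2\le\Sigma\cdot\E f^2,\qquad \Sigma=\sum_H(1-\eps)^{-p}\,2^{n_2}\binom{2D}r\|h_H\|_\infty^2 .
\]
By a further application of Cauchy--Schwarz over the design, it remains to prove that $\E\Sigma\le C/k$.

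\medskip\noindent\textbf{Step 5: Averaging over the design.}
The \emph{shape} of a history is the following decorated forest. Each of the roots $1,2$ carries an ordered list of at most two entering users. Each user carries its block and its entry slot. Each other slot is labeled as a repeat, a marked new slot, or an unmarked new slot. Each new slot again carries an ordered list of at most two entering users. The items in the slots are not recorded. For a given design, a shape corresponds to at most one history, and the right side of \eqref{eq:size} depends only on the shape.

For a shape to occur, each repeat must hold item $1$, item $2$, or the item of an earlier marked new slot. There are at most $r$ marked new slots, so there are at most $(r+2)^r$ ways to specify these coincidences. Once they are specified, each of the $p+r$ entry and repeat slots must hold an item determined by the slots read before it. Each such event has conditional probability at most $1/(n-1)$. The shape therefore occurs with probability at most $(r+2)^r(n-1)^{-p-r}$.

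Put
\[
z=\frac{m\eps^2}{(1-\eps)(n-1)},\qquad \delta=\sqrt{\frac{6\ee D}{n-1}}\le\frac{\sqrt{12\ee c}}k\le1 .
\]
We have $\binom{2D}r(r+2)^r\le(6\ee D)^r$, and at most $2r$ slots are marked. We now forget the names of the users, which costs a factor of at most $m^p$. Squaring \eqref{eq:size} assigns a type $\sigma_u$ to each user. Thus $\E\Sigma$ is at most the sum of the weights
\begin{equation}\label{eq:weight}
2^{n_2}\,\delta^{\#\text{marked slots}}\prod_uz\pi_{\sigma_u}\prod_{|B_u|\text{ odd}}\beta_{\sigma_u}\prod_{u\text{ clean}}\tfrac14K_{\sigma_{\bar u}\sigma_u}\prod_{u\text{ not clean}}L^2
\end{equation}
over all finite typed forests that have at least one user and no non-entry comparison with two plain slots. We impose no other restriction on their size or their marks.

\medskip\noindent\textbf{Step 6: Summing the weights.}
Choose $\lambda_0<\lambda'<\lambda''$ and $T$ with $\lambda''\Psi(T)\le T$. All entries of $T$ are then positive. Since $\eps\le c$ and $n\ge1/c$, we have $k^2z\le\lambda'$ when $c$ is small.

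Consider decorations with at most $i$ generations of users below them. Let $S$ be the total weight of the non-plain decorations of a non-entry slot, where users entering at that slot are treated as not clean. Let $W_\sigma$ be the total weight of the allowed decorations of a non-entry comparison whose owner has type $\sigma$. Write $S^+$ and $W_\sigma^+$ for the same sums with $i+1$ generations.

A user has $2k$ possible entry slots, and its block has odd size exactly when it contains an even number of non-entry comparisons. Leave aside the other slot of its entry comparison and its own factor $\frac14K$ or $L^2$. A user of type $\sigma$ then has total weight at most
\[
2kz\pi_\sigma\sum_{j\ge0}\binom{k-1}jW_\sigma^j\,\beta_\sigma^{1\{j\text{ even}\}}\le V_\sigma:=2kz\pi_\sigma\phi_\sigma(kW_\sigma).
\]
Put $X=L^2\sum_\sigma V_\sigma$ and $Z=X(1+S)$. A user that is not clean, together with everything below it, has total weight at most $Z$.

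Call a slot \emph{simple} if it is new and unmarked, exactly one user enters there, and the other slot of that user's entry comparison is plain. Simple decorations contribute at most $X$ to $S^+$. The other non-plain decorations contribute at most
\[
R=XS+2Z^2+\delta+\delta(1+Z+2Z^2).
\]
The four terms account for an unmarked slot with one user, an unmarked slot with two users, a repeat, and a marked new slot.

A non-entry comparison produces a clean user exactly when one of its slots is plain and the other is simple. Otherwise it has one plain slot and one slot counted by $R$, or two non-plain slots. Therefore
\begin{equation}\label{eq:rec}
S^+\le X+R,\qquad
W_\sigma^+\le2\sum_{\sigma'}\tfrac14K_{\sigma\sigma'}V_{\sigma'}+2R+(X+R)^2 .
\end{equation}
The first term in the bound on $W_\sigma^+$ equals $kz\,\Psi(kW)_\sigma$. For zero generations, \eqref{eq:rec} holds with $V=X=Z=0$.

Let $C_1=2L^2\lambda'\max_\sigma\phi_\sigma(T_\sigma)$. We claim that $kW\le T$ and $S\le2C_1/k$ for every number of generations. If these bounds hold, or if we are in the initial case, then $X\le C_1/k$ and
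\[
kR\le C_2\big(1/k+\sqrt c\big),
\]
where $C_2$ depends only on $C_1$. For large $k$ and small $c$ this is at most $C_1$. Hence $S^+\le2C_1/k$ and
\[
kW_\sigma^+\le\frac{\lambda'}{\lambda''}T_\sigma+2kR+\frac{4C_1^2}k\le T_\sigma ,
\]
again for large $k$ and small $c$. This proves the claim, and so $Z\le2C_1/k$ for every number of generations.

Users entering at the roots are not clean, and at least one user is present. By monotone convergence,
\[
\E\Sigma\le\Big(1+\frac{2C_1}k+\frac{8C_1^2}{k^2}\Big)^2-1\le\frac Ck .
\]
This proves the first inequality. The second follows from $\E f^2-2\sqrt{(C/k)\E f^2}\ge-C/k$.
\end{proof}

\section{Proofs of the Upper Bounds}

We assume Condition~\ref{cond} throughout this section. Given scores and accuracies, the vectors $\xi_e$ are independent, and
\begin{equation}\label{eq:moments}
\E\,\xi_e\xi_e^\top=I-\one\one^\top/n,\qquad
\E\,\xi_e=\begin{cases}\pm\mu_a,&\gamma_u=\pm g_a,\\0,&\gamma_u=0,\end{cases}
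\end{equation}
where $u$ owns $e$ and
\[
(\mu_a)_i=\sqrt{\frac2d}\cdot\frac1n\sum_{j=1}^n\psi_{g_a}(s_i,s_j).
\]
In particular, $\mu_a\perp\one$ and $\|\mu_a\|\le1$. Since $F'$ is continuous and positive,
\begin{equation}\label{eq:slope}
(\mu_a)_i-(\mu_a)_j\ge c(s_i-s_j)/\sqrt n\qquad\text{whenever }s_i\ge s_j .
\end{equation}
Hence $\la\mu_a,\mu_{a'}\ra\ge0$ and $\la\mu_a,s\ra\ge0$ for every $s$.

Fix $\eta\in(0,1)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, there is an event $\cE$ of probability at least $1-\eta$ on which the empirical distribution function of the scores is within $C_\eta n^{-1/2}$ of the uniform one. Uniformly on $\cE$, we have $\la\mu_a,\mu_{a'}\ra\to K_{aa'}$ and, for large $n$, $\la\mu_a,s\ra\ge c\sqrt n$. Unless stated otherwise, probabilities below are conditional on $s\in\cE$, and $n$ is large.

Call a unit vector $w$ \emph{$t$-good} if $\la w,\mu_a\ra\ge\sqrt{t/k'}$ for all $a$. The first lemma describes the initialization.

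\begin{lemma}\label{lem:tree}
Let $\Omega=\sum_\cT\omega_\cT^2$. For fixed $p$ and $\lambda_1>\lambda^*$, the following hold.
\begin{enumerate}
\item[(a)] $k\eps^{2p}\Omega/d^p\to\lambda_1^p\Gamma_p$, where the constants $\Gamma_p>0$ satisfy $\sup_p\lambda_1^p\Gamma_p=\infty$.
\item[(b)] For every $s$, $\E[v_{\rm tree}\mid s]=\eps^p\Omega\sum_a\theta_a\mu_a$ with $\theta_a\ge0$. Uniformly on $\cE$, $\sum_a\theta_a\to1$.
\item[(c)] Uniformly over all $s$,
\[
\E[\|v_{\rm tree}\|^2\mid s]=(1+o(1))d^p\Omega,\qquad \Var(\la v_{\rm tree},\mu_a\ra\mid s)=o(\eps^{2p}\Omega^2).
\]
\end{enumerate}
\end{lemma}

The next two lemmas describe the test and the filter.

\begin{lemma}\label{lem:test}
Fix a unit vector $w$ and $t\ge16/\zeta$. A spammer passes $(w,t)$ with probability at most $\ee^{-\zeta t/8}$. A user whose vectors have mean $\mu$ passes with probability at least $1-2\zeta$ if $\la w,\mu\ra\ge\sqrt{t/k'}$, and with probability at most $\zeta$ if $\la w,\mu\ra\le\frac14\sqrt{t/k'}$.
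\end{lemma}

\begin{lemma}\label{lem:filter}
Let $w$ be $t$-good with $t\ge16/\zeta$. Put $v=\Filter(w,t,N)$ and
\[
\rho=\frac{2n(\eps+\ee^{-\zeta t/8})}{N\eps^2k'} .
\]
\begin{enumerate}
\item[(a)] If $t\le K_0^2k'/800$, then $v/\|v\|$ is $2t$-good with probability at least $1-C\rho t/k$.
\item[(b)] With probability at least $1-\eta$, the order of the entries of $v$ has $1-\tau\le C_\eta(\sqrt\rho+n^{-1/2})$.
\end{enumerate}
\end{lemma}

In the two proofs below the total failure probability is at most $5\eta$, which suffices because $\eta$ is arbitrary.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\lambda^*<\lambda_1<\liminf\lambda$. The initialization leaves a constant fraction of the users unused.

(i) The values of $t$ in the loop are $t_j=2^jt_0\le k$. Therefore
\[
\sum_j\chi(t_j)\le C\sqrt{\eps k}+\sum_{j\ge0}\sqrt{t_j}\,\ee^{-\zeta t_j/16}.
\]
This can be made smaller than any given constant by choosing $t_0\ge16/\zeta$ large and then $n$ large. The loop uses at most $(m/\lambda)\sum_j\chi(t_j)+O(\log k)$ users. By Lemma~\ref{lem:filter}(a), round $j$ turns a $t_j$-good vector into a $2t_j$-good one, except with probability $C\chi(t_j)$. Choose $t_0$ so that these probabilities sum to at most $\eta$ and at least $cm$ users remain after the loop.

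By Lemma~\ref{lem:tree} and the inequalities of Chebyshev and Markov, with probability $1-\eta-o(1)$ we have
\[
\la v_{\rm tree},\mu_a\ra\ge\tfrac12K_0\eps^p\Omega\quad\text{for all }a,\qquad \|v_{\rm tree}\|^2\le d^p\Omega/\eta .
\]
The normalized vector is then $(\eta K_0^2\lambda_1^p\Gamma_p/10)$-good. Choose $p$ so that this number exceeds $t_0$.

At the end of the loop $t\ge ck$, so $\ee^{-\zeta t/8}\le\eps$ by Condition~\ref{cond}. The last filter thus has $\rho\le C\Delta^2$, and Lemma~\ref{lem:filter}(b) gives \eqref{eq:rate}. There are $O(m^pk^{2p-1})$ comparison trees, so the running time is polynomial.

(ii) Let $f$ be the first entry of $v_{\rm tree}$, which has degree $2p-1$. Take $\eta=1/2$ in the definition of $\cE$, and now average over $s$ as well. We use the symmetry among items, $v_{\rm tree}\perp\one$, and Lemma~\ref{lem:tree}. They give
\[
\E[f\cdot(s_1-\tfrac12)]=\frac1n\E\la v_{\rm tree},s\ra\ge\frac{c\,\eps^p\Omega}{\sqrt n},\qquad \E f^2\le\frac{2d^p\Omega}n ,
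\]
where $c$ does not depend on $p$. The square of the first quantity divided by the second is at least $c^2\lambda_1^p\Gamma_p/(3k)$. It exceeds $A/k$ for a suitable $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enum}]
Condition~\ref{cond} and $\Delta\to0$ imply
\[
\ell\to\infty,\qquad k/t\to\infty,\qquad \ell\log(1/\eps)=O\Big(\frac n{k^2}\log^2\frac1\eps\Big)=O(n/k)=o(m\eps).
\]
The initial pool therefore has $o(m)$ users. There are at most $(5\ee/\eps)^\ell$ candidates. This gives the running time and shows that their number is $\exp(o(m\eps))$.

\emph{A good candidate exists.} Each user has positive accuracy with probability at least $\eps/2$. So the pool contains $\ell$ such users with probability $1-o(1)$. Condition on the accuracies in the pool, and let $v$ be the average of the $\ell k$ vectors of the first $\ell$ such users. By \eqref{eq:moments}, $\E v$ is a convex combination of the $\mu_a$, and
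\[
\Var\la v,\mu_a\ra\le\frac1{\ell k},\qquad \E\|v\|^2\le1+\frac n{\ell k}\le\frac{2k}{C_0t}.
\]
With probability $1-\eta-o(1)$, we thus have $\la v,\mu_a\ra\ge K_0/2$ for all $a$ and $\|v\|^2\le2k/(\eta C_0t)$. For large $C_0$, this candidate is $t$-good.

\emph{A good candidate is selected.} Let $\eps P(w)$ be the probability that a new user passes $(w,t)$, and let $P_*=\sum_a\pi_a(1+\beta_a)/2$. By Lemma~\ref{lem:test}, spammers contribute at most $\eps^{15}$ to $P(w)$, so $P(w)\le2$. If $w$ is $t$-good, then $P(w)\ge P_*-2\zeta$.

For any $w$ and any level, the users of at least one of the two signs pass with probability at most $\zeta$. If $w$ is not $(t/16)$-good, this holds for the benign users of some level $a$. In that case
\[
P(w)\le P_*-\pi_a\beta_a+\zeta+\eps^{15}\le P_*-18\zeta .
\]
Let $N=\lfloor m/3\rfloor$. By Bernstein's inequality, the number of passing users differs from $N\eps P(w)$ by more than $\zeta N\eps$ with probability at most $2\ee^{-cm\eps}$. A union bound over the candidates shows that, if a $t$-good candidate exists, the selected one is $(t/16)$-good with probability $1-o(1)$.

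Since $\ee^{-\zeta(t/16)/8}=\eps$, the final filter has $\rho\le C\Delta^2$. Lemma~\ref{lem:filter}(b) completes the proof.
\end{proof}

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:tree}}

\begin{proof}
(a) The weight $\omega_\cT>0$ depends only on the underlying rooted tree. Let $p!\,\Gamma_p$ be the sum of the squared weights over rooted trees on the vertex set $[p]$. There are $\binom{m_0}p$ sets of users. For each rooted tree there are $(1+o(1))k^{2p-1}$ ways to choose the comparisons. Hence $\Omega=(1+o(1))m_0^pk^{2p-1}\Gamma_p$, which gives the limit.

A squared weight is a sum over assignments of types to vertices. Fix $\lambda'\in(\lambda^*,\lambda_1)$, and let $R_\sigma$ be the part of the nonnegative series $\sum_p\Gamma_p(\lambda')^p$ in which the root has type $\sigma$. Suppose that the series converges, and put $T_\sigma=\sum_{\sigma'}K_{\sigma\sigma'}R_{\sigma'}$. Deleting the root leaves an unordered collection of rooted labeled trees, so
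\[
R_\sigma=\lambda'\pi_\sigma\sum_{j\ge0}\beta_\sigma^{1\{j\text{ even}\}}\frac{T_\sigma^j}{j!}=\lambda'\pi_\sigma\phi_\sigma(T_\sigma).
\]
Then $T=\lambda'\Psi(T)$, contradicting $\lambda'>\lambda^*$. So the series diverges, and $\Gamma_p\lambda_1^p$ is unbounded.

(b) The comparisons of a tree are distinct, and a vertex with $j$ children owns $j+1$ of them. Apply \eqref{eq:moments} and average over the accuracies to get
\[
\E[\xi_\cT\mid s]=\eps^p\sum_{(a_u)}\mu_{a_o}\prod_u\pi_{a_u}\prod_{u\text{ even}}\beta_{a_u}\prod_{u\ne o}\la\mu_{a_{\bar u}},\mu_{a_u}\ra .
\]
The coefficients are nonnegative. On $\cE$ their sum is $(1+o(1))\eps^p\omega_\cT$.

(c) In this part, constants may depend on $p$ and $\lambda_1$. Put $Q=(m_0\eps)^pk^{2p-1}$, so that $\eps^p\Omega\asymp Q$ and $d^p\Omega\asymp kQ^2$. Consider trees $\cT,\cT'$ that share $j$ users and $r$ comparisons. Let $y\le j$ be the number of shared users that own the same set of comparisons in both trees.

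Represent $\la\xi_\cT,\xi_{\cT'}\ra$ by a multigraph whose vertices are the comparisons and whose links are the inner products. Each tree supplies $p-1$ links. One further \emph{root link} joins the upper comparisons of the two roots, and it is a loop if they coincide. Shared comparisons have degree two and all others have degree one. The components are therefore paths and, say, $\kappa$ cycles.

Condition on the accuracies. By \eqref{eq:moments}, each cycle has expectation $d$, and each path has expectation equal to the inner product of the means of its two ends. The product vanishes unless all $2p-j-y$ users that own an unshared comparison are informed. Hence
\[
|\E\la\xi_\cT,\xi_{\cT'}\ra|\le d^\kappa\eps^{2p-j-y}.
\]
There are $O(m_0^{2p-j}k^{4p-2-r})$ pairs with given $(j,r,y,\kappa)$. Since $m_0\asymp n/(\eps k)^2$, their total contribution is at most
\begin{equation}\label{eq:pattern}
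CQ^2\,\eps^{j-y}\Big(\frac{k^2}n\Big)^{j-\kappa}k^{2\kappa-r}.
\end{equation}

All comparisons on a cycle are shared. Each of them is either upper in $\cT$ or linked in $\cT$ to an upper comparison. So every cycle contains the upper comparison in $\cT$ of a shared user, which gives $\kappa\le j$. Only the root link can be a loop, which gives $r\ge2\kappa-1$. Thus \eqref{eq:pattern} is $o(kQ^2)$ unless $y=j=\kappa$ and $r=2\kappa-1$.

In this remaining case, the root link is a loop, so the roots agree. Every other shared comparison lies on a cycle of length two, and so has the same partner in both trees. Every shared user owns the same comparisons in both trees. Proceeding downward from the root, we conclude that $\cT=\cT'$. Identical trees have $\E\|\xi_\cT\|^2=d^p$. Hence $\E\|v_{\rm tree}\|^2=d^p\Omega+o(kQ^2)$, as claimed.

For the variance, pairs with $j=0$ are independent. For $j\ge1$, part (b) shows that the covariance is at most $\E[\la\xi_\cT,\mu_a\ra\la\xi_{\cT'},\mu_a\ra]$. Use the same multigraph, but replace the root link by two links ending at separate copies of the fixed vector $\mu_a$. The bound \eqref{eq:pattern} still holds. There is now no loop, so $r\ge2\kappa$. Take a shared user closest to the root of $\cT$. Its upper comparison is linked to $\mu_a$ or to an unshared comparison, and so lies on no cycle. Hence $\kappa\le j-1$, and the variance is $O(Q^2k^2/n)=o(Q^2)$.
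\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

\begin{proof}
The second condition in the test depends only on the design. Given a design that satisfies it, the first sum for a spammer has independent fair signs. Hoeffding's inequality bounds the probability of passing by
\[
\exp\Big(-\frac{tk'/4}{2k'/\zeta}\Big)=\ee^{-\zeta t/8}.
\]
For a user of any fixed accuracy, \eqref{eq:moments} shows that the first sum has variance at most $k'$ and the second has mean at most $k'$. If $\la w,\mu\ra\ge\sqrt{t/k'}$, the two conditions fail with probabilities at most $4/t\le\zeta$ and $\zeta$. If $\la w,\mu\ra\le\frac14\sqrt{t/k'}$, the first condition holds with probability at most $16/t\le\zeta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:filter}}

\begin{proof}
Given a user's accuracy, the test is independent of the vectors that the filter adds. By Lemma~\ref{lem:test}, benign informed users pass with probability at least $1-2\zeta$, and adversaries pass with probability at most $\zeta$. Therefore
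\[
\bar v:=\E v=\sum_a\theta_a\mu_a\qquad\text{with}\qquad \pi_a/4\le\theta_a\le\pi_a .
\]
In particular, $\|\bar v\|\le1$ and $\la\bar v,\mu_a\ra\ge K_0/5$.

A user passes with overall probability at most $\eps+\ee^{-\zeta t/8}$. Given its accuracy, the sum of $k'$ of its vectors has expected squared norm at most $k'd+k'^2\le2k'n$. The inner product of this sum with $\mu_a$ has second moment at most $k'^2$. By independence across users,
\begin{equation}\label{eq:filtervar}
\E\|v-\bar v\|^2\le\rho,\qquad \Var\la v,\mu_a\ra\le\rho k'/n\le\rho/k .
\end{equation}

(a) Let $b=(K_0/10)\sqrt{k'/(2t)}$, which is at least $2$. The vector $v/\|v\|$ is $2t$-good if $\|v\|\le b$ and $\la v,\mu_a\ra\ge K_0/10$ for all $a$. If the first condition fails, then $\|v-\bar v\|>b/2$. By \eqref{eq:filtervar}, the total failure probability is at most $4\rho/b^2+C\rho/k\le C\rho t/k$.

(b) Let $r_i=|v_i-\bar v_i|$. By \eqref{eq:slope}, a pair that $v$ ties or orders wrongly satisfies $|s_i-s_j|\le C\sqrt n\max\{r_i,r_j\}$. Charge the pair to the item with the larger error. On $\cE$, item $i$ is charged at most $Cn^{3/2}r_i+C_\eta\sqrt n$ times. Summing over $i$ gives
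\[
1-\tau\le C\|v-\bar v\|+C_\eta n^{-1/2}.
\]
The claim follows from \eqref{eq:filtervar} and Markov's inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}

\begin{proof}
Here we do not condition on $\cE$. Let $t=c_0\min\{\Delta,1\}$, and call a pair of items \emph{close} if their scores differ by at most $t$. Exchange the scores of a close pair. Only informed comparisons containing one of the two items change their law, and there are at most $4m\eps k/n$ of these in expectation. Each changes by $O(t^2)$ in Kullback--Leibler divergence, because its outcome probabilities lie in a fixed compact subset of $(0,1)$ and move by $O(t)$. For small $c_0$, Pinsker's inequality shows that the two laws of the design, accuracies and answers are within $1/2$ in total variation.

Let $N$ be the number of close pairs, and let $N'\le N$ be the number of those that are not ordered correctly. The prior is invariant under the exchange, so $\E N'\ge\E N/4$. Also $\E N\ge t\binom n2\ge c$, since $\Delta\ge n^{-1/2}$. Two distinct pairs are both close with probability at most $4t^2$, so $\E N^2\le C(\E N)^2$. The Paley--Zygmund inequality gives $\Pr(N'\ge\E N/8)\ge c$. On this event $1-\tau\ge N'/\binom n2\ge t/8$.
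\end{proof}

\begin{thebibliography}{99}
\bibitem[Buhai et~al.(2025)]{buhai} R.-D. Buhai, J.-T. Hsieh, A. Jain and P.~K. Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem[Chen et~al.(2013)]{chen} X. Chen, P.~N. Bennett, K. Collins-Thompson and E. Horvitz. Pairwise ranking aggregation in a crowdsourced setting. \emph{WSDM}, 2013.
\bibitem[Deshpande and Montanari(2015)]{deshpande} Y. Deshpande and A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. \emph{Foundations of Computational Mathematics}, 2015.
\bibitem[Ding et~al.(2019)]{ding} Y. Ding, D. Kunisky, A.~S. Wein and A.~S. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635, 2019.
\bibitem[Fu et~al.(2026)]{fu} D. Fu, C. Jones, Y. Sohn and A.~S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.
\bibitem[Hajek et~al.(2014)]{hajek14} B. Hajek, S. Oh and J. Xu. Minimax-optimal inference from partial rankings. \emph{NeurIPS}, 2014.
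\bibitem[Hajek et~al.(2018)]{hajek18} B. Hajek, Y. Wu and J. Xu. Submatrix localization via message passing. \emph{Journal of Machine Learning Research}, 2018.
\bibitem[Jin et~al.(2019)]{jin} T. Jin, P. Xu, Q. Gu and F. Farnoud. Rank aggregation via heterogeneous Thurstone preference models. arXiv:1912.01211, 2019.
\bibitem[Karger et~al.(2014)]{karger} D.~R. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. \emph{Operations Research}, 2014.
\bibitem[Li(2026)]{li} Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.
\bibitem[Montanari and Wein(2025)]{montanari} A. Montanari and A.~S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. \emph{Probability Theory and Related Fields}, 2025.
\bibitem[Negahban et~al.(2017)]{negahban} S. Negahban, S. Oh and D. Shah. Rank Centrality: ranking from pairwise comparisons. \emph{Operations Research}, 2017.
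\bibitem[Ok et~al.(2016)]{ok} J. Ok, S. Oh, J. Shin and Y. Yi. Optimal inference in crowdsourced classification via belief propagation. arXiv:1602.03619, 2016.
\bibitem[Schmidt and Zdeborov\'a(2018)]{schmidt} C. Schmidt and L. Zdeborov\'a. Dense limit of the Dawid--Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms. arXiv:1803.04924, 2018.
\bibitem[Schramm and Wein(2022)]{schramm} T. Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 2022.
\bibitem[Shejole et~al.(2026)]{shejole} K.~S. Shejole, T. Agarwal, A. Agarwal and A. Ghosh. Finding the signal in the spam: jointly learning rewards and worker reliability from pairwise comparisons. arXiv:2608.10045, 2026.
\bibitem[Sohn and Wein(2025)]{sohn} Y. Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.
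\bibitem[Xie et~al.(2026)]{xie} Z. Xie, X. Li, G. Wang and D. Zhang. Aggregate-then-calibrate for human-centered assessment with theoretical guarantees. arXiv:2608.02455, 2026.
\end{thebibliography}

\end{document}
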